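# A Short Proof of the Morvai–Weiss Theorem on the Residual Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Morvai and Weiss constructed a scheme that estimates, along stopping times, the expected wait for the next zero in a stationary ergodic binary process. If the wait has a finite moment of order greater than two and the parameters are suitably chosen, the scheme is almost surely consistent, and for renewal processes its stopping times have density one. We give a short, self-contained proof for the same scheme. A forward martingale replaces the auxiliary processes of the original argument, and a single application of Hoeffding's inequality controls both the renewal test and the renewal estimator.

## I. INTRODUCTION AND RESULTS

Consider a stationary ergodic sequence $\{X_t\}$ of zeros and ones, extended to all $t\in\mathbb Z$, and write $X_s^t=(X_s,\dots,X_t)$. The residual waiting time at $t$ is
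$$\sigma_t=\max\{l\ge0: X_j=1 \text{ for } t<j\le t+l\}.$$
The task is to estimate $E(\sigma_t|X_0^t)$ from $X_0^t$ when the law of the process is unknown. The scheme of Morvai and Weiss [1] uses two estimators and a test that chooses between them. We first recall it.

Let $\psi=\min\{t\ge0:X_t=0\}$ and $\tau_t=\min\{s\ge 0:X_{t-s}=0\}$. A *visit* to a word $w$ is a time $t\ge|w|-1$ with $X_{t-|w|+1}^t=w$. Let $V_n(w)$ be the set of visits $t<n$. In particular, $t$ is a visit to $01^k$ exactly when $t\ge\psi$ and $\tau_t=k$. Fix $\beta,\gamma,\delta\in(0,1)$.

The first estimator, from [2], is intended for renewal processes, those in which the lengths of the runs of ones between successive zeros are independent and identically distributed (i.i.d.). Put $\xi_0=\psi$, and let $\xi_1<\xi_2<\cdots$ be the times $n>\psi$ at which
$$|V_n(01^{\tau_n})|\ge n^{1-\delta}.$$
For $i\ge1$ and $n=\xi_i$, the estimate $h_i$ is the average of $\sigma_t$ over the last $\lceil n^{1-\delta}\rceil$ elements $t$ of $V_n(01^{\tau_n})$. Set $h_0=0$.

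The second estimator, adapted from [3] and [4], waits for the whole observed block to recur. Put $\eta_0=0$ and
$$\eta_{j+1}=\eta_j+\min\{r>0:X_r^{\eta_j+r}=X_0^{\eta_j}\},$$
$$m_i=\frac1i\sum_{j=0}^{i-1}Y_j,\qquad\text{where } Y_j=\min(\sigma_{\eta_j},\eta_{j+1}-\eta_j).$$

For the test, let $\hat p_n(0|w)$ be the proportion of $t\in V_n(w)$ with $X_{t+1}=0$, and put
$$\hat\Delta_n=\max|\hat p_n(0|01^k)-\hat p_n(0|w)|.$$
The maximum is over all $k\ge0$ and all words $w$ that have $01^k$ as a proper suffix and satisfy $|V_n(w)|>n^{1-\gamma}$. An empty maximum is zero.

Finally, let $\lambda_1<\lambda_2<\cdots$ list the positive times in
$$\{\xi_i:\hat\Delta_{\xi_i}\le\xi_i^{-\beta}\}\cup\{\eta_i:\hat\Delta_{\eta_i}>\eta_i^{-\beta}\}.$$
The estimate $f_n$ is $h_i$ if $\lambda_n=\xi_i$ lies in the first set, and $m_i$ if $\lambda_n=\eta_i$ lies in the second.

**Theorem** *Let $\{X_t\}$ be binary, stationary and ergodic, with $E\sigma_0^\alpha<\infty$ for some $\alpha>2$. Suppose that $0<\gamma<1$, $0<\beta<(1-\gamma)/2$ and $0<\delta<1-2/\alpha$. Then, almost surely, every $\lambda_n$ is finite and*
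$$\lim_{n\to\infty}\big|f_n-E(\sigma_{\lambda_n}|X_0^{\lambda_n})\big|=0.$$
*If $\{X_t\}$ is also a renewal process, then $\lambda_n/n\to1$ almost surely.*

This is the theorem of [1], without its further restriction $\delta<1/3$.

The proof in [1] has three main parts. Following [4], it analyzes $m_i$ by constructing shifted copies of the process, backward recurrence times and a limiting process. It analyzes the test by collecting occurrences of a word on both sides of a given time. For $h_i$ it quotes Theorem 1 of [2], which rests on backward sampling and an inequality for $\alpha$th moments of sums.

Here the first part reduces to the invariance of measure under a first-return map [5], applied to one recurrence at a time. The other two parts follow from one bound on averages of $\sigma_t\wedge b=\min(\sigma_t,b)$: the test is the case $b=1$, and the estimator is the case $b=n^{1/\alpha}$.

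Several ideas are retained from [1], [2] and [4]. These are the splitting of $m_i$ into martingale differences and conditional means, the use of Hoeffding's inequality on samples taken at occurrences of a word, and the short arguments for detecting a non-renewal process and for density one. No result of those papers is assumed.

## II. PROOF OF THE THEOREM

After two preliminary observations, we treat non-renewal processes in Steps 1 and 2 and renewal processes in Steps 3 and 4. Besides the ergodic theorem, the Borel–Cantelli lemma and the convergence of nonnegative martingales, we use two standard results.

- Martingale differences $D_j$ with $\sup_j E|D_j|^p<\infty$ for some $1<p\le 2$ satisfy $\frac1n\sum_{j<n}D_j\to0$ almost surely [6, Theorem 2.18].
- The average of $N$ i.i.d. variables with values in $[0,b]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2/b^2}$ (Hoeffding [7]).

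Since $\sigma_0$ is finite, $P(X_0=0)>0$. By ergodicity, every word of positive probability occurs infinitely often in both directions. Hence $\psi$, $\tau_t$ and $\eta_j$ are finite. Null events are ignored throughout.

**Step 0.** Two observations.

First, if $t<t'$ are visits to a word containing a zero, then
$$\sigma_t<t'-t,\quad\text{so } \sigma_t \text{ is determined by } X_0^{t'}.\tag{1}$$
Indeed, $\tau_t=\tau_{t'}$, whereas $\tau_{t'}$ would exceed $\tau_t$ if $X_{t+1}^{t'}$ contained no zero.

Second, put $q_k=P(X_1=0|\tau_0=k)$. The process is a renewal process if and only if
$$P(X_1=0|X_{1-|w|}^0=w)=q_k\tag{2}$$
for every $k$ and every word $w$ of positive probability ending in $01^k$. In a renewal process the run following a zero is independent of what precedes that zero, which gives (2). Conversely, (2) and the chain rule give, on $\{t\ge\psi,\ \tau_t=k\}$,
$$P(\sigma_t\ge l|X_0^t)=\prod_{j=0}^{l-1}(1-q_{k+j})=P(\sigma_0\ge l|\tau_0=k).\tag{3}$$
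The case $k=0$ shows that the runs are i.i.d. Formula (3) also holds when $t$ is a finite stopping time, as one sees by splitting according to its value.

**Step 1.** The estimator $m_i$ is consistent along the times $\eta_i$.

Let $\mathcal G_j$ be the $\sigma$-field generated by the word $X_0^{\eta_j}$. These $\sigma$-fields increase with $j$. We claim that $\sigma_{\eta_{j+1}}$ and $\sigma_{\eta_j}$ have the same conditional law given $\mathcal G_j$.

Since $\eta_j$ is a stopping time, each atom of $\mathcal G_j$ is a cylinder $A=\{X_0^l=w\}$ on which $\eta_j=l$. Let $R$ be the least $r>0$ with $X_r^{l+r}=w$, and let $R'$ be the least $r>0$ with $X_{-r}^{l-r}=w$. On $A$ we have $\eta_{j+1}=l+R$. Shifting time by $r$ gives
$$P(A,\ R=r,\ \sigma_{l+r}=s)=P(A,\ R'=r,\ \sigma_l=s),$$
and summing over $r$ proves the claim.

It follows that each $\sigma_{\eta_j}$ has the law of $\sigma_0$, and that $M_j=E(\sigma_{\eta_j}|\mathcal G_j)$ is a nonnegative martingale. Let $M$ be its finite almost sure limit. Now write
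$$m_i=\frac1i\sum_{j<i}\big(Y_j-E(Y_j|\mathcal G_j)\big)+\frac1i\sum_{j<i}E(Y_j|\mathcal G_j).$$
The variable $Y_j$ is $\mathcal G_{j+1}$-measurable and $EY_j^2\le E\sigma_0^2$, so the first average tends to zero. On the event $\{\psi\le\eta_j\}\in\mathcal G_j$, (1) gives $Y_j=\sigma_{\eta_j}$, and therefore $E(Y_j|\mathcal G_j)=M_j$. This event occurs for all large $j$, so the second average tends to $M$. Thus $m_i-M_i\to0$ almost surely.

**Step 2.** The theorem holds for non-renewal processes.

In this case (2) fails for some word $w$, necessarily longer than its suffix $01^k$. By the ergodic theorem, $|V_n(w)|>n^{1-\gamma}$ for all large $n$, and $\hat p_n(0|w)$ and $\hat p_n(0|01^k)$ converge to the two different sides of (2). Hence $\liminf\hat\Delta_n>0$. From some time on, the scheme therefore stops exactly at the times $\eta_i$ and reports $m_i$, and Step 1 applies.

From now on the process is a renewal process, and $E_k$ denotes expectation given $\tau_0=k$.

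**Step 3.** A uniform deviation bound.

*Fix positive numbers $b_n$. Almost surely, for all large $n$, the following holds. For every $k$, every word $w$ ending in $01^k$, and every nonempty set $B$ of consecutive elements of $V_n(w)$,*
$$\bigg|\frac1{|B|}\sum_{t\in B}(\sigma_t\wedge b_n)-E_k(\sigma_0\wedge b_n)\bigg|\le b_n\sqrt{\frac{3\log n}{|B|}}.\tag{4}$$

Such a pair $(w,B)$ is specified by three integers: the endpoints $0\le s\le t<n$ of the copy of $w$ that ends at $\min B$, and the size $N=|B|\le n$.

Fix $(s,t,N)$ and condition on a value of $X_0^t$ for which $w=X_s^t$ ends in $01^k$ for some $k$. Let $t=t_1<t_2<\cdots$ be all the visits to $w$ from $t$ onward, including those beyond $n$. They are finite stopping times. By (1), $\sigma_{t_1},\dots,\sigma_{t_{j-1}}$ are determined by $X_0^{t_j}$. By (3), the conditional law of $\sigma_{t_j}$ given $X_0^{t_j}$ is that of $\sigma_0$ given $\tau_0=k$. So the $\sigma_{t_j}$ are i.i.d. with this law.

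By Hoeffding's inequality, (4) fails for $B=\{t_1,\dots,t_N\}$ with probability at most $2n^{-6}$. There are at most $n^3$ triples, and the Borel–Cantelli lemma completes the step.

**Step 4.** The theorem holds for renewal processes.

*The test.* Take $b_n=1$ in (4), and note that $\sigma_t\wedge1=X_{t+1}$. If $w$ has more than $n^{1-\gamma}$ visits before $n$, so does its suffix $01^k$. Applying (4) with $B=V_n(w)$ and with $B=V_n(01^k)$ gives, for all large $n$,
$$\hat\Delta_n\le2\sqrt{3\log n}\;n^{-(1-\gamma)/2}\le n^{-\beta}.$$
From some time on, the scheme therefore stops exactly at the times $\xi_i$ and reports $h_i$.

*The density.* If $P(\tau_0=k)>0$, then $|V_n(01^k)|$ grows linearly, so every large $n$ with $\tau_n=k$ is one of the $\xi_i$. Hence the set $\{\xi_i\}$ has lower density at least $P(\tau_0\le K)$ for every $K$, and so has density one. It differs from $\{\lambda_n\}$ by a finite set. Thus every $\lambda_n$ is finite and $\lambda_n/n\to1$.

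*The estimator.* Take $b_n=n^{1/\alpha}$ and put $G(k)=E_k\sigma_0^\alpha$. The stationary sequences $\sigma_t^\alpha$ and $G(\tau_t)$ both have mean $E\sigma_0^\alpha<\infty$. The ergodic theorem gives $\sigma_t^\alpha=o(t)$ and hence, almost surely,
$$\max_{0\le t<n}\sigma_t\le b_n\ \text{ for all large } n,\qquad \sum_{t=0}^{n-1}G(\tau_t)=O(n).\tag{5}$$

Let $n=\xi_i$ be large and let $k=\tau_n$. By (3), the quantity to be estimated is $E_k\sigma_0$. The first part of (5) shows that truncation at $b_n$ changes none of the terms of $h_i$. So $h_i$ is an average of the kind in (4), with $|B|\ge n^{1-\delta}$.

The sum in (5) has at least $n^{1-\delta}$ terms equal to $G(k)$, whence $G(k)=O(n^\delta)$. Since $0\le x-x\wedge b\le b^{1-\alpha}x^\alpha$ for $x\ge0$, we have
$$0\le E_k\sigma_0-E_k(\sigma_0\wedge b_n)\le b_n^{1-\alpha}G(k).$$
Together with (4), this yields
$$|h_i-E_k\sigma_0|\le b_n\,n^{-(1-\delta)/2}\sqrt{3\log n}+O(b_n^{1-\alpha}n^{\delta}).\tag{6}$$
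The powers of $n$ on the right are $\frac1\alpha-\frac{1-\delta}2$ and $\frac1\alpha-(1-\delta)$. Both are negative because $\delta<1-2/\alpha$. The theorem follows. ∎

**Remark.** The same proof gives the theorem for $\alpha>1$ and $0<\delta<(\alpha-1)/(\alpha+1)$, with the other hypotheses unchanged. (For renewal processes, Theorem 2 of [2] reaches $\alpha>1$ with a modified scheme.) In Step 1, use the strong law with $p=\min(\alpha,2)$. In Step 4, take $b_n=n^a$ with $\frac1{\alpha+1}<a<\frac{1-\delta}2$. If $\sigma_t>b_n$ for some $0\le t<n$, then $\sigma_{t+j}>b_n/2$ for $0\le j\le b_n/2$, so
$$\sum_{u=0}^{2n-1}\sigma_u^\alpha\ge(b_n/2)^{\alpha+1}.$$
This is impossible for large $n$, since the sum is $O(n)$. Hence (5) and (6) still hold, and the right side of (6) tends to zero because $a<(1-\delta)/2$ and $a(\alpha-1)>\delta$.

Later work of Morvai and Weiss also treats the conditional distribution of the wait for ergodic processes [8] and, for renewal processes, averaged errors [9] and rates of convergence [10]. The comparison in Section I is with the proofs in [1], [2] and [4]; I have not examined the proofs in [8]–[10].
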